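# The Price of Ill-Conditioning: A Tight Lower Bound for Stochastic Least Squares with Limited Memory or Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares regression in dimension $d$, with Gaussian features of unknown covariance and condition number $\kappa$. We prove that it takes $\Theta(d\sqrt\kappa)$ samples for every memory size between $Cd\log(d\kappa)$ and $d^2/(\kappa\log d)^C$ bits, whereas $O(d)$ samples suffice if a $d\times d$ matrix can be stored. The algorithm sees each sample exactly and may process it in any way. The lower bound also holds in a distributed setting, with arbitrary compression and unlimited server memory. This proves a conjecture of Sharan, Sidford and Valiant, with the optimal exponent, for label noise of variance at most $1/\kappa$ and memory up to the above threshold.

## 1. Introduction

We want to recover the solution $x^\star\in\mathbb R^d$ of
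$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ \tfrac12\,\mathbb E\big[(\langle a,x\rangle-b)^2\big] \tag{1}
$$
from independent samples $(a,b)$. Here $a\sim\mathcal N(0,H)$ with $H$ unknown, and $b$ is $\langle a,x^\star\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $\mathcal P(d,\kappa)$ be the class of such problems with
$$
\kappa^{-1}I\preceq H\preceq I,\qquad \|x^\star\|\le1,\qquad \sigma^2\le\kappa^{-1}.
$$
An algorithm **solves** $\mathcal P(d,\kappa)$ if, on every member, it returns $\hat x$ with $\|\hat x-x^\star\|\le 1/10$ with probability at least $1/2$.

This task is statistically easy. With $N>d+1$ samples, ordinary least squares has mean squared error
$$
\frac{\sigma^2\operatorname{tr}H^{-1}}{N-d-1}\le\frac{d}{N-d-1}. \tag{2}
$$
So $O(d)$ samples suffice for every $\kappa$, provided that a $d\times d$ matrix can be stored or communicated.

Throughout, $d\ge3$, and $c,C$ are positive absolute constants whose values may change. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

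### 1.1 Randomized algorithms and conditioning

The MURANA framework of Condat and Richtárik (2022) treats sampling, compression and partial participation as instances of one operation: a random operator applied to a gradient. Its low-memory instances, L-SVRG and ELVIRA, keep only a few vectors. All its complexity bounds grow polynomially with the condition number, and so do those of accelerated methods. For (1), accelerated SGD uses about $d\sqrt\kappa$ samples (Jain et al., 2018).

There are two possible explanations. Either these methods lose something by reducing the data to gradients, or every method that keeps or transmits little information pays this price. We prove that the second explanation is the correct one.

### 1.2 Existing lower bounds

Lower bounds that are polynomial in $\kappa$ are known for gradient and proximal oracles (Woodworth and Srebro, 2016), and for matrix–vector products (Simchowitz, 2018; Braverman et al., 2020). Memory–query tradeoffs are known for first-order oracles (Marsden et al., 2022; Menart et al., 2026). These results do not cover an algorithm that reads the data. Arjevani et al. (2020) study such global access, without a memory limit.

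For algorithms that read the data, Dagan et al. (2019) showed that solving about $d$ equations in one pass requires quadratic memory.

The closest work is that of Sharan et al. (2019). For $H=I$ and subquadratic memory, they proved that accuracy $\epsilon$ requires $\Omega(d\log\log(1/\epsilon))$ samples. This was recently improved to $\Omega(d\log(1/\epsilon))$ (OpenAI, 2026). Sharan et al. also conjectured that, for ill-conditioned Gaussian features, subquadratic memory forces $d\cdot\mathrm{poly}(\kappa)$ samples. To our knowledge, no bound of this form was known, even for nearly linear memory.

### 1.3 Contributions

We replace the random operators by **arbitrary encodings of the data**, and prove an $\Omega(d\sqrt\kappa)$ lower bound in the resulting model. Bounded memory, compression with partial participation, and sampling from a finite sum are particular cases. A rounded version of accelerated SGD matches the bound up to a constant factor.

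The result falls short of the conjecture in two respects. Our hard instance has label noise of variance $\Theta(1/\kappa)$, so exact labels and exponentially small noise are not covered. Also, our memory threshold is $d^2/(\kappa\log d)^C$ rather than $cd^2$.

## 2. Framework and main result

### 2.1 Protocols

An **$(n,B)$-protocol** receives the samples in consecutive batches of size at most $n$, all full except possibly the last. Each batch produces a message of $B$ bits. The message is any measurable function of that batch, of all earlier messages, and of a shared random seed. The output $\hat x$ is a function of all messages and the seed. We denote by $N$ the total number of samples.

### 2.2 Two ingredients

The **first ingredient** is the hard instance. Let $D=d+1$. Let $W$ be a symmetric $D\times D$ matrix with density proportional to $\exp(-D\operatorname{tr}W^2/4)$. It is drawn once and hidden. Given $\eta>0$, each sample is built from fresh independent $g,g'\sim\mathcal N(0,I_D)$:
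$$
\xi=Wg+\eta g',\qquad a=\tfrac1{\sqrt{10}}\,\xi_{2:D},\qquad b=\sqrt{\tfrac{\eta}{20}}\;\xi_1. \tag{3}
$$
Let $u$ be the first coordinate vector, and put
$$
R=(W-\mathrm i\eta I)^{-1},\qquad r=Ru.
$$

**Proposition 1 (Hard instance).** *The regression vector of (3) is*
$$
x^\star=-\sqrt{\eta/2}\;(\operatorname{Im}r)_{2:D}\big/\operatorname{Im}r_1 .
$$
*Suppose that $\eta\le c$ and $D\ge\eta^{-6}$. Then $\mathbb E R=\mathrm i\mu_0I$ with $|\mu_0-1|\le C\eta$. Moreover, with probability at least $1-C\eta^2$, the problem belongs to $\mathcal P(d,10/\eta^2)$ and*
$$
\|x^\star\|\ge\tfrac15,\qquad \|(\operatorname{Im}r)_{2:D}\|^2\ge\tfrac1{8\eta}.
$$

The **second ingredient** concerns a single message. A message may encode a few linear combinations of the samples very accurately, without saying which ones. We show that it can be enlarged so that it names these combinations and is only weakly sensitive to the others. The letter $\Xi$ always denotes a matrix of independent standard Gaussian entries.

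**Proposition 2 (Refinement of a message).** *Let $6\le n\le D\le B\le D^2$, $J=\lceil10\log_2D\rceil$ and $v=1/(J+3)$. Let $\psi:\mathbb R^{n\times D}\to\{0,1\}^B$ be measurable.*

*There is a random message $\zeta$, with a density $p(\zeta\mid y)$ that is positive and smooth in $y\in\mathbb R^{n\times D}$. It determines a string $Z$ and an orthogonal projector $U$ on $\mathbb R^n$. For every $y$, with $S=\nabla_y\log p(\zeta\mid y)$:*

1. *$Z$ has the law of $\psi(y+\sqrt{1-v}\,\Xi)$.*
2. *$\zeta$ is a randomized function of $y+\sqrt v\,\Xi$, so that $S=v^{-1/2}\,\mathbb E[\Xi\mid\zeta]$.*
3. *$\mathbb E\|S\|_F^2\le CJB$ and $\mathbb E\operatorname{rank}U\le CJB/n$.*
4. *$(I-U)S=S'+S''$, where $\|S'\|^2\le CJ^3n$ almost surely and $\mathbb E\|S''\|_F^2\le D^{-2}$.*

The two propositions are proved in Appendices A and B.

### 2.3 Lower bound

Write $\cos(x,x')=\langle x,x'\rangle/(\|x\|\|x'\|)$, with value $0$ if $x=0$.

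**Theorem 3 (Lower bound for protocols).** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/C_0$ and $\theta=(\eta/\log d)^{C_0}$. Suppose that*
$$
1\le n\le\theta d,\qquad B\le\theta nd .
$$
*Then every $(n,B)$-protocol using $N$ samples of (3) satisfies*
$$
\mathbb E\cos^2(\hat x,x^\star)\le C_0\,\eta\Big(1+\frac Nd\Big).
$$

The proof is in Appendix C. The vector $r$ has squared norm about $1/\eta$. We show that each group of $cd$ samples uncovers only a constant amount of it, in three steps.

- By Proposition 2, the likelihood of all past messages is almost constant under perturbations of $W$ orthogonal to a subspace of dimension much smaller than $d$.
- That subspace depends on $W$, but only weakly, because the dependence goes through averages over batches of far fewer than $d$ samples.
- Gaussian integration by parts then shows that, away from the subspace, $W$ behaves as if it had never been observed.

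Several ideas come from earlier work. Barnes et al. (2020) bound the Fisher information of a message by its length. Revealing extra information to restore regularity is the principle of lifting theorems (Göös et al., 2017). The heat-flow identity in Appendix B is familiar from stochastic localization (Eldan, 2013). We also use the randomized range finder of Halko et al. (2011) and the resolvent method for Gaussian matrices (Pastur and Shcherbina, 2011).

**Corollary 4.** *Suppose that $\kappa\ge C$ and*
$$
1\le n\le \frac{d}{(\kappa\log d)^C},\qquad B\le \frac{nd}{(\kappa\log d)^C},\qquad N\le c\,d\sqrt\kappa .
$$
*On instance (3) with $\eta=\sqrt{10/\kappa}$, every $(n,B)$-protocol has $\mathbb P(\|\hat x-x^\star\|\le1/10)\le1/10$. In particular, it does not solve $\mathcal P(d,\kappa)$.*

*Proof.* If $\|x^\star\|\ge1/5$ and $\|\hat x-x^\star\|\le1/10$, then $\cos^2(\hat x,x^\star)\ge3/4$. Apply Proposition 1, Theorem 3 and Markov's inequality. $\square$

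### 2.4 A matching algorithm

Algorithm 1 is accelerated SGD with rounding. The method and its Lyapunov analysis follow Jain et al. (2018) and Liu and Belkin (2020). We include them to obtain a matching bound in bits.

> **Algorithm 1 (Rounded accelerated SGD).**
> Set $\omega=d+2$, $\alpha=1/(\omega\sqrt\kappa)$ and $x^0=z^0=0$. Let $\mathcal Q$ round each coordinate, randomly and without bias, to an adjacent point of $\alpha\mathbb Z$. For $t=0,1,\ldots$, draw $(a,b)$ and set
>
> 1. $y^t=(x^t+\alpha z^t)/(1+\alpha)$ and $g^t=(\langle a,y^t\rangle-b)\,a$;
> 2. $x^{t+1}=\mathcal Q(y^t-g^t/\omega)$;
> 3. $z^{t+1}=\mathcal Q\big((1-\alpha)z^t+\alpha y^t-\alpha\kappa g^t\big)$.

**Theorem 5 (Convergence of Algorithm 1).** *On $\mathcal P(d,\kappa)$, define*
$$
\Psi^t=\|x^t-x^\star\|^2+\kappa^{-1}\|z^t-x^\star\|_{H^{-1}}^2 .
$$
*Then $\mathbb E\Psi^t\le2(1-\alpha)^t+3/\sqrt\kappa$. Hence, for $\kappa\ge C$, the class is solved with $O(d\sqrt\kappa)$ samples and $O(d\log(d\kappa))$ bits of memory.*

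The proof is in Appendix D.

## 3. Particular case: bounded memory

A streaming algorithm reads one sample at a time, exactly, and keeps $B$ bits between samples. Its computations and random seed are free.

**Corollary 6 (Sample complexity with bounded memory).** *If $\kappa\ge C$ and*
$$
Cd\log(d\kappa)\le B\le \frac{d^2}{(\kappa\log d)^C},
$$
*then the least number of samples with which $B$ bits of memory suffice to solve $\mathcal P(d,\kappa)$ is $\Theta(d\sqrt\kappa)$.*

*Proof.* Take the largest $n$ allowed in Corollary 4. Let each message be the memory content at the end of the batch. After enlarging $C$, the condition on $B$ in Corollary 4 holds. The upper bound is Theorem 5. $\square$

Within this range, extra memory gains at most a constant factor. This covers gradient tables, sketched Hessians and quasi-Newton updates that fit in the memory.

Larger condition numbers are covered by scaling. For $\kappa_0\le\kappa$, multiplying $(a,b)$ by $\sqrt{\kappa_0/\kappa}$ maps $\mathcal P(d,\kappa_0)$ into $\mathcal P(d,\kappa)$. Thus, for fixed $\epsilon>0$, large $d$ and any $\kappa\ge C$, memory $d^{2-\epsilon}$ forces at least $c\,d\min\{\sqrt\kappa,d^{c\epsilon}\}$ samples.

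## 4. Particular case: compression and partial participation

Consider a large population of clients, each holding $n$ independent samples and participating at most once. The server has unlimited memory and may send anything to the clients. Each client performs any local computation and uploads $B$ bits. This is an $(n,B)$-protocol.

**Corollary 7 (Number of clients).** *If $\kappa\ge C$, $n\le d/(\kappa\log d)^C$ and*
$$
Cd\log(d\kappa)\le B\le \frac{nd}{(\kappa\log d)^C},
$$
*then the least number of clients needed to solve $\mathcal P(d,\kappa)$ is $\Theta(d\sqrt\kappa/n)$.*

*Proof.* The lower bound is Corollary 4. For the upper bound, each client continues Algorithm 1 on its samples and uploads the state. $\square$

So uploading two rounded vectors is optimal until the messages come within a factor $(\kappa\log d)^C$ of the size of the raw data.

## 5. Particular case: sampling from a finite sum

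Let $F=\frac1M\sum_{m=1}^MF_m$ with $F_m(x)=\frac12(\langle a_m,x\rangle-b_m)^2$. The data points are independent samples of (3), with $\eta=\sqrt{10/\kappa}$. Let $x_M$ minimize $F$. At each iteration, the algorithm receives a uniformly drawn term in full.

**Corollary 8 (Finite sums).** *Let $\kappa\ge C$, $M\ge Cd$ and $1\le B\le d^2/(\kappa\log d)^C$. With probability at least $0.9$, $F$ has condition number $O(\kappa)$ and $\|x_M\|\le2$.*

*Suppose that an algorithm with $B$ bits of memory reads $N\le cd\sqrt\kappa$ terms, either without replacement, or with replacement and $M\ge100N^2$. Then $\mathbb P(\|\hat x-x_M\|\le1/20)\le1/4$.*

*Proof.* Proposition 1, equation (2) and the standard bounds on Gaussian singular values give the first statement. They also give $\|x_M-x^\star\|\le1/20$ on the same event.

Without replacement, the terms are independent samples. With replacement, they can be coupled with independent samples except with probability $1/100$. Conclude by Corollary 4, as in Corollary 6. $\square$

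## 6. Conclusion

For Gaussian least squares with noise of variance $1/\kappa$, the factor $\sqrt\kappa$ paid by accelerated stochastic methods is forced by limited memory or communication alone. It persists when gradients and unbiased compressors are replaced by arbitrary functions of the data. Three questions remain.

1. Does the bound hold with exact labels? Our proof uses the noise in (3) to smooth the likelihood.
2. What is the tradeoff between our memory threshold and $d^2$? We have not optimized $C_0$.
3. Does the bound hold when a sum of only $O(d)$ terms is sampled with replacement, so that every term is seen many times?

## Appendix A. Proof of Proposition 1

The covariance of $\xi$ is $\Sigma=W^2+\eta^2I$, and $\operatorname{Im}R=\eta\Sigma^{-1}$. Regressing $\xi_1$ on the other coordinates gives coefficients $-(\Sigma^{-1}u)_{2:D}/(\Sigma^{-1})_{11}$ and residual variance $1/(\Sigma^{-1})_{11}$. This yields the formula for $x^\star$, and
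$$
\sigma^2=\frac{\eta^2}{20\operatorname{Im}r_1}.
$$

The law of $W$ is invariant under orthogonal conjugation and under $W\mapsto-W$. Hence $\mathbb ER=\mathrm i\mu_0I$ with $\mu_0>0$. Since $\partial R=-R(\partial W)R$ and $\|R\|\le1/\eta$, the Gaussian Poincaré inequality gives
$$
\operatorname{Var}\operatorname{tr}(AR)\le \frac{C}{D\eta^4} \tag{4}
$$
for every fixed $A$ of nuclear norm at most $1$.

Integration by parts gives $\mathbb E[WR]=-\frac1D\mathbb E[(\operatorname{tr}R)R+R^2]$. Also $WR=I+\mathrm i\eta R$. Taking normalized traces and using (4),
$$
1-\eta\mu_0=\mu_0^2+O\big(1/(D\eta^4)\big).
$$
Thus $|\mu_0-1|\le C\eta$.

Let $r'$ be defined like $r$, with $2\eta$ in place of $\eta$. By (4) and Chebyshev's inequality, with probability at least $1-C\eta^2$, both $\operatorname{Im}r_1$ and $\operatorname{Im}r_1'$ lie in $[0.95,1.05]$. We may also assume $\|W\|\le3$, which fails with probability at most $Ce^{-cD}$.

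On this event, $\eta^2I/10\preceq H\preceq I$ and $\sigma^2\le\eta^2/10$. The identity $\|r\|^2=\operatorname{Im}r_1/\eta$ gives $\|x^\star\|\le1$. Finally, the inequality
$$
\frac{3\eta^2}{(\lambda^2+\eta^2)^2}\ge\frac1{\lambda^2+\eta^2}-\frac1{\lambda^2+4\eta^2}
$$
gives
$$
\|\operatorname{Im}r\|^2\ge\frac{\operatorname{Im}r_1-\frac12\operatorname{Im}r_1'}{3\eta}\ge\frac{0.14}{\eta}.
$$
For small $\eta$, removing the first coordinate leaves at least $1/(8\eta)$. Consequently $\|x^\star\|\ge1/5$. $\square$

## Appendix B. Proof of Proposition 2

Put $\rho=100n/v$ and $\beta_i=2^{1-i}B/v$. For $i=0,\ldots,J$, we construct a message whose string $Z$ has the law of $\psi(y+\sqrt{(i+1)v}\,\Xi)$. Its score will split as $S=S_1+S_2+X$, where, for every $y$,
$$
(I-U)S_1=0,\qquad \|S_2\|\le4i\sqrt\rho,\qquad \mathbb E\|X\|_F^2\le\beta_i. \tag{5}
$$

**Smoothing.** To *smooth by $t$* means to generate the message from $y+\sqrt t\,\Xi$ instead of $y$. The density becomes $\mathsf P_tp$, where $\mathsf P_t$ is convolution with $\mathcal N(0,tI)$. The score becomes the conditional expectation of the old score given the message.

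We replace $S_1,S_2,X$ by their conditional expectations too. Since $U$ is a function of the message, Jensen's inequality preserves (5). All densities below are bounded, and the second-moment bounds justify differentiating under the convolutions for almost every message.

**Initial message.** Take $\zeta=Z=\psi(y+\sqrt v\,\Xi)$, discarding strings of probability zero. Set $U=0$, $S_1=S_2=0$ and $X=S=v^{-1/2}\mathbb E[\Xi\mid Z]$.

For any event $A$, the Gaussian moment generating function and Jensen's inequality give $\|\mathbb E[\Xi\mid A]\|_F^2\le2\log(1/\mathbb P(A))$. The entropy of $Z$ is at most $B$, so $\mathbb E\|X\|_F^2\le2B/v=\beta_0$.

**A derivative bound.** Suppose that (5) holds at stage $i$. For a fixed message, set $p_t=\mathsf P_tp$ and $X_t=\mathsf P_t(pX)/p_t$. Both $p_t$ and $p_tX_t$ solve the heat equation. Therefore $f_t=p_t\|X_t\|_F^2$ satisfies
$$
(\tfrac12\Delta-\partial_t)f_t=p_t\|\nabla X_t\|_F^2,\qquad 0\le f_t\le\mathsf P_t(p\|X\|_F^2).
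$$
Here $\|\nabla X_t\|_F^2$ is the sum of squares of all partial derivatives of all entries.

Apply Itô's formula to $f_{v-s}$ along a Brownian motion started at $y$. After localization and integration over the message, we obtain
$$
\int_0^v\!\!\int\mathsf P_{v-t}\big(p_t\|\nabla X_t\|_F^2\big)(y)\,d\zeta\,dt
\le\int\mathsf P_v(p\|X\|_F^2)(y)\,d\zeta\le\beta_i. \tag{6}
$$

Define the smooth map $\phi(X)=(XX^\top+\rho I)^{1/2}$. Differentiating $\phi^2$ in a singular value basis of $X$ gives
$$
|(\partial\phi)_{kl}|\le\max\{|(\partial X)_{kl}|,|(\partial X)_{lk}|\}.
$$
Hence
$$
\|\partial\phi\|_F^2\le2\|\partial X\|_F^2. \tag{7}
$$

**The next message.** Let $\tau^2=\rho/(9n)$. Given $y$, draw $t$ uniformly in $(0,v)$ and set $y'=y+\sqrt{v-t}\,\Xi$. Draw $\zeta$ from $p_t(\cdot\mid y')$, and put
$$
V=\phi\big(X_t(y',\zeta)\big)+\tau\Gamma,
$$
where $\Gamma$ is an independent standard Gaussian $n\times n$ matrix.

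The new message is $(t,\zeta,V)$. The noise variance applied before $\psi$ has increased by exactly $v$. Let $U^+$ project on the span of the range of $U$ and the left singular vectors of $V$ with singular value above $3\sqrt\rho$.

The score with respect to $y'$ is the old score smoothed by $t$, plus the term
$$
X'=\tau^{-1}\sum_{k,l}\Gamma_{kl}\nabla_{y'}\phi(X_t)_{kl}.
$$
By (6) and (7),
$$
\mathbb E\|X'\|_F^2\le\frac{2\beta_i}{\tau^2v}=0.18\,\beta_i.
$$

The event $\|\Gamma\|\le3\sqrt n$ is independent of $X_t$ and has probability at least $1-e^{-n/2}$. On this event $\|\tau\Gamma\|\le\sqrt\rho$, so
$$
\|(I-U^+)X_t\|\le\|(I-U^+)\phi(X_t)\|\le4\sqrt\rho .
$$
By Weyl's inequality, the rank of the projector then increases by at most $\|X_t\|_F^2/\rho$.

On this event, add $U^+X_t$ to $S_1$, add $(I-U^+)X_t$ to $S_2$, and take $X'$ as the remainder. On its complement, take $X'+X_t$ as the remainder. The new remainder has second moment at most
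$$
2(0.18+e^{-n/2})\beta_i\le\beta_{i+1}.
$$
Taking conditional expectations over $y'$ given the new message proves (5) at stage $i+1$.

**Conclusion.** After stage $J$, smooth once more by $v$. The total variance is $(J+2)v=1-v$, which proves statements 1 and 2.

At stage $i$, the expected rank grows by at most $\beta_i/\rho+ne^{-n/2}$. The $L^2$ norm of the score grows by at most $\sqrt{\beta_{i+1}}$. Summing over $i$ proves statement 3.

For statement 4, take $S'=(I-U)S_2$ and $S''=(I-U)X$, and note that $\beta_J\le D^{-2}$. $\square$

## Appendix C. Proof of Theorem 3

### C.1 Setting

We fix the seed. We may assume $N\le d/\eta$, since otherwise the claim is trivial. The constants $c,C$ below do not depend on $C_0$, which is chosen last. Put
$$
\delta=\theta^{1/20},\qquad \Lambda=\eta^{-1}\log D .
$$
The condition $1\le n\le\theta d$ gives $D\ge\delta^{-20}$.

Merge consecutive batches into *windows*, concatenating and padding their messages. After renaming $n$ and $B$, we have
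$$
\tfrac12\delta^4D\le n\le\delta^4D,\qquad B=\lfloor\delta^{10}D^2\rfloor .
$$
Group the windows into *epochs* of $m\in[\gamma D/2,\gamma D]$ samples, with $\gamma$ from Lemma 9 below. Add ignored samples to complete the last epoch. There are $T\le C(1+N/d)$ epochs and at most $CD/(\eta n)\le D$ windows.

We write $X\prec\epsilon$ if $\|X\|_{L^p}\le C_p\Lambda^C\epsilon$ for each fixed $p$. Only finitely many $p$ are used, and $D$ is large enough for all of them.

We use the standard bounds for a $k\times k'$ standard Gaussian matrix (Halko et al., 2011, Section 10). Its norm has $L^p$ norm at most $C_p\sqrt{k+k'}$. If $k'\le k/2$ and $k$ is large, the inverse of its least singular value has $L^p$ norm at most $C_p/\sqrt k$.

Divided by $\eta$, the vectors $\xi$ of window $w$ are the rows of $G_wW/\eta+\Xi$, where $G_w$ is standard Gaussian of size $n\times D$. Given the earlier strings, the protocol applies some function $\psi_w$ to this matrix. We simulate it as follows. Put
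$$
y_w=G_wW/\eta+\sqrt v\,\Xi_w,
$$
and draw $\zeta_w\sim p_w(\cdot\mid y_w)$ using Proposition 2. By statement 1, the joint law of $W$ and the strings is unchanged. Let $S_w,U_w$ be the corresponding scores and projectors.

Let $\Omega$ be an independent standard Gaussian $D\times k$ matrix, with $k=\lceil\delta D\rceil$. The *transcript* consists of $\Omega$ and the triples $(G_w,\Xi_w,\zeta_w)$. Up to factors that do not depend on $W$, the joint density of $W$ and any initial part of the transcript is
$$
e^{-D\operatorname{tr}W^2/4}\prod_w p_w(\zeta_w\mid y_w). \tag{8}
$$

All derivatives in $W$ are taken with the transcript fixed. Write $\partial_{h,x}$ for the derivative in the direction $hx^\top+xh^\top$. For a matrix function $A$ of $W$, define
$$
[A]=D^{-1/2}\sup_{\|x\|=\|y\|=1}\big\|h\mapsto(\partial_{h,x}A)\,y\big\|_F ,
$$
where $h,x$ are real and $y$ may be complex. Vectors are treated as one-column matrices. For a projector $E$, define $[A]_E$ in the same way, with $h$ and $x$ restricted to the range of $E$. Both seminorms satisfy
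$$
[AA']\le[A]\|A'\|+\|A\|[A'],\qquad [A^{-1}]\le\|A^{-1}\|^2[A]. \tag{9}
$$

### C.2 A property of random subspaces

**Lemma 9.** *There is an absolute $\gamma\in(0,1/4]$ with the following property. Let $Q$ be a random subspace of dimension at most $D/200$. Let $G$ be a standard Gaussian $m\times D$ matrix, independent of $(W,Q)$, with $m\le\gamma D$. With probability at least $1-Ce^{-cD}$,*
$$
\operatorname{dist}\big(W(q+y),\,Q+\operatorname{row}G\big)\ge\|y\|/8
\quad\text{for all }q\in Q,\ y\in\operatorname{row}G .
$$

*Proof.* Except with probability $Ce^{-cD}$, we have $\|W\|\le3$, $|\operatorname{tr}W|\le D/10$ and $\operatorname{tr}W^2\ge0.9D$. Fix such a $W$ and fix $Q$. Let $P_0$ project on $(Q+WQ)^\perp$, and consider
$$
\mathcal L(s,s')=P_0(WG^\top s-G^\top s').
$$
For a fixed unit vector $(s,s')$, this is a centered Gaussian vector with covariance
$$
P_0\big(\|s\|^2W^2-2\langle s,s'\rangle W+\|s'\|^2I\big)P_0 .
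$$
This covariance has norm at most $10$ and trace at least $0.7D$. By Gaussian concentration, $\|\mathcal L(s,s')\|\ge\sqrt D/2$ except with probability $Ce^{-cD}$.

With the same probability, $\|G\|\le2\sqrt D$, and then $\|\mathcal L\|\le7\sqrt D$. The unit sphere has a $1/28$-net of size at most $57^{2m}$. For small $\gamma$, a union bound shows that the least singular value of $\mathcal L$ is at least $\sqrt D/4$.

For $y=G^\top s$, the distance in the statement is therefore at least $\sqrt D\|s\|/4\ge\|y\|/8$. $\square$

### C.3 The directions to which the protocol is sensitive

Let $\mathcal I_w(y)$ be the expectation of $S_w^\top S_w$ under $p_w(\cdot\mid y)$. Statement 2 of Proposition 2 and Jensen's inequality give $0\preceq\mathcal I_w\preceq(n/v)I$. Define
$$
A_w(W)=\mathbb E_{G,\Xi}\,\mathcal I_w\big(GW/\eta+\sqrt v\,\Xi\big).
$$
This is the conditional expectation of $S_w^\top S_w$ given $W$ and the earlier windows.

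Summing over the windows of the first $j$ epochs, put
$$
\mathcal M_j=\frac1D\sum_w\big(A_w(W)+G_w^\top U_wG_w\big),\qquad
\Theta_j=\sum_wG_w^\top S_w .
$$
Let $\Pi_j$ be the orthogonal projector on the range of $(\mathcal M_j+\delta I)\Omega$. It has rank $k$.

**Lemma 10.** *Let $P=I-\Pi_j$. Then $[\Pi_j]\prec\delta$. Moreover, for every nonnegative random variable $Y\prec1$,*
$$
\mathbb E\big[Y\,\|P\Theta_jP\|\big]\le\Lambda^C\delta^{1/4}D .
$$

*Proof.* We omit the index $j$.

**Weak dependence on $W$.** Differentiating the Gaussian density gives
$$
\partial_{h,x}A_w=\frac1{\eta\sqrt v}\,\mathbb E_{G,\Xi}\big[\mathcal I_w\cdot\langle\Xi,G(hx^\top+xh^\top)\rangle\big].
$$
For unit $x$, the scalar factor is linear in $h$ and has second moment at most $4n\|h\|^2$. Apply Cauchy–Schwarz to each coordinate of $\mathcal I_wy$. For unit $y$, this gives
$$
\big\|h\mapsto(\partial_{h,x}A_w)y\big\|_F^2\le\frac{4n}{\eta^2v}\,\mathbb E\|\mathcal I_wy\|^2\le\frac{4n^3}{\eta^2v^3}.
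$$
The terms $G_w^\top U_wG_w$ are determined by the transcript and have derivative zero. Summing over the windows, $[\mathcal M]\prec\sqrt{n/D}\le\delta^2$.

The derivative of the projector is
$$
\partial\Pi=P(\partial\mathcal M)(\mathcal M+\delta I)^{-1}\Pi+\Pi(\mathcal M+\delta I)^{-1}(\partial\mathcal M)P .
$$
Hence $[\Pi]\le2[\mathcal M]/\delta\prec\delta$.

**The matrix $\mathcal M$ is small on the range of $P$.** Statement 3 of Proposition 2 gives
$$
\mathbb E\operatorname{tr}\mathcal M\le\Lambda^C DB/n^2\le\Lambda^C\delta^2D .
$$
Let $\Pi'$ project on the top $\lfloor k/2\rfloor$ eigenvectors of $\mathcal M$. Take a unit vector $x$ in the range of $P$, and put $y=(\mathcal M+\delta I)x$. Then
$$
\Omega^\top y=0,\qquad \|(I-\Pi')y\|\le\delta+2\operatorname{tr}\mathcal M/k .
$$
Let $s_{\min}$ be the least singular value of $\Omega^\top$ restricted to the range of $\Pi'$. The first relation gives
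$$
\|\Pi'y\|\le\frac{\|\Omega\|}{s_{\min}}\|(I-\Pi')y\| .
$$
Since $\Omega$ is independent of $\mathcal M$, this ratio has conditional expectation at most $C\sqrt{D/k}$. As $x^\top\mathcal Mx\le\|y\|$, we obtain
$$
\mathbb E\|P\mathcal MP\|\le\Lambda^C\sqrt\delta. \tag{10}
$$

**The score.** Stack the matrices $G_w$ and $S_w$ into $\mathbf G$ and $\mathbf S$. Let $\mathbf U$ be block diagonal with blocks $U_w$. Then
$$
\|P\Theta P\|\le\|\mathbf U\mathbf GP\|\,\|\mathbf S\|+\|\mathbf G\|\,\|(I-\mathbf U)\mathbf SP\|. \tag{11}
$$
We have $\|\mathbf G\|\prec\sqrt D$ and $\|\mathbf U\mathbf GP\|^2\le D\|P\mathcal MP\|$.

Later windows depend on the noise in statement 2 of Proposition 2 only through $\zeta_w$. So $\sqrt v\,\mathbf S$ is the conditional expectation of a standard Gaussian matrix, given $W$ and the transcript. Hence $\|\mathbf S\|\prec\sqrt D$.

For the last factor in (11), we use the matrix supermartingale bound of Tropp (2011). It states that adapted symmetric $D\times D$ matrices $X_w$ satisfy
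$$
\mathbb E\operatorname{tr}\exp\Big(\sum_w\big(X_w-\log\mathbb E_{w-1}e^{X_w}\big)\Big)\le D .
$$
If $0\preceq X_w\preceq I$, then $\log\mathbb E_{w-1}e^{X_w}\preceq2\,\mathbb E_{w-1}X_w$. It follows that
$$
\sum_wX_w\preceq2\sum_w\mathbb E_{w-1}X_w+\chi I,\qquad \chi\ge0,\quad \mathbb E\chi\le\log(D+1).
$$
Apply this conditionally on $W$, with $X_w=S_w'^\top S_w'/(CJ^3n)$. Statement 4 of Proposition 2 gives
$$
\mathbb E_{w-1}[S_w'^\top S_w']\preceq2A_w+2D^{-2}I .
$$
Adding the contribution of the $S_w''$, and using (10), we get
$$
\mathbb E\|(I-\mathbf U)\mathbf SP\|^2\le8D\,\mathbb E\|P\mathcal MP\|+\Lambda^Cn\le\Lambda^C\sqrt\delta\,D .
$$
The claim follows from (10), (11) and Hölder's inequality. $\square$

### C.4 Predicting $r$ after one more epoch

Fix $0\le j<T$, and keep only the first $j+1$ epochs of the transcript. Let $G$ stack the $G_w$ of epoch $j+1$. It is independent of $(W,\Pi_j)$.

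With $P=I-\Pi_j$, the projector on $(\operatorname{range}\Pi_j+\operatorname{row}G)^\perp$ is
$$
E=P-PG^\top(GPG^\top)^{-1}GP .
$$
Put $\mu=(1-m/D)\mu_0$, which lies in $[1/2,2]$, and define
$$
\widetilde W=W-EWE,\qquad
\widetilde R=(\widetilde W-\mathrm i\eta I-\mathrm i\mu E)^{-1},\qquad
\tilde r=\widetilde Ru .
$$
The matrix $\widetilde R$ is complex symmetric, and $\|\widetilde R\|\le1/\eta$.

Given $P$, the matrix $GPG^\top$ is Wishart with $D-k\ge2m$ degrees of freedom. Thus $\|(GPG^\top/D)^{-1}\|\prec1$. Lemma 10 and (9) then give $[E]\prec\delta$.

For $h,x$ in the range of $E$, the direct variations of $W$ and $EWE$ cancel:
$$
\partial_{h,x}\widetilde W=-(\partial_{h,x}E)WE-EW(\partial_{h,x}E).
$$
Therefore
$$
[\widetilde R]_E\prec\delta. \tag{12}
$$

These functions are smooth in $W$ unless $\operatorname{range}\Pi_j$ meets $\operatorname{row}G$ nontrivially. Along a line of matrices $W$, the ranges of $\Pi_j$ sweep a cone of dimension at most $k+1<D-m$. Almost every row space meets this cone only at zero. So the functions are smooth on almost every coordinate line, which suffices for the integration by parts below.

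**Lemma 11.** *Let $q\in\mathbb C^D$ be a function of $W$ and the transcript. Suppose that it is smooth on almost every coordinate line, with partial derivatives in $L^4$. If $\|q\|\prec1$ and $[q]_E\prec\sqrt\delta$, then*
$$
\big|\mathbb E\,q^\top(r-\tilde r)\big|\le\Lambda^C\delta^{1/4}.
$$

*Proof.* Put $y=\widetilde Rq$, $\alpha=Ey$ and $\beta=Er$. Since $(\widetilde W-\mathrm i\eta I)r=u-EWEr$,
$$
q^\top(r-\tilde r)=-\alpha^\top W\beta-\mathrm i\mu\,\alpha^\top r. \tag{13}
$$

Integrate by parts against (8), along the field $\alpha\beta^\top+\beta\alpha^\top$, extending derivatives linearly to complex directions. This gives
$$
\mathbb E[\alpha^\top W\beta]
=\frac1D\,\mathbb E\Big[\operatorname{tr}(h\mapsto\partial_{h,\beta}\alpha)+\operatorname{tr}(h\mapsto\partial_{h,\alpha}\beta)
+\frac{\alpha^\top\Theta_j\beta+\beta^\top\Theta_j\alpha}{\eta}\Big]. \tag{14}
$$
Epoch $j+1$ contributes no score, because $G\alpha=G\beta=0$. We estimate the three terms.

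*Score term.* Both $\alpha$ and $\beta$ lie in the range of $P$. By Lemma 10, this term contributes at most $\Lambda^C\delta^{1/4}$.

*First trace.* Write $\partial\alpha=(\partial E)y+E\,\partial y$. The trace of the second part involves only $h$ in the range of $E$. Since $|\operatorname{tr}A|\le\sqrt D\|A\|_F$, equations (9) and (12) give
$$
\frac1D\big|\operatorname{tr}(h\mapsto\partial_{h,\beta}\alpha)\big|
\le C\|\beta\|\big([E]\|y\|+[y]_E\big)\prec\sqrt\delta .
$$

*Second trace.* Write $\partial\beta=(\partial E)r+E\,\partial r$. After division by $D$, the first part contributes $\prec\delta$. For the second part,
$$
\partial_{h,\alpha}r=-Rh\,(\alpha^\top r)-R\alpha\,(h^\top r), \tag{15}
$$
so it contributes
$$
-\frac{\operatorname{tr}(ER)}D\,\alpha^\top r-\frac{r^\top ER\alpha}D .
$$
The last term is $\prec1/D$.

The projector $E$ differs from the projector on $(\operatorname{row}G)^\perp$ by a projector of rank $k$. Moreover, $G$ is independent of $W$. By (4),
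$$
\Big\|\frac{\operatorname{tr}(ER)}D-\mathrm i\mu\Big\|_{L^2}\le\frac k{D\eta}+\frac C{\sqrt D\,\eta^2}\le\Lambda^C\delta .
$$

Thus (14) equals $-\mathrm i\mu\,\mathbb E[\alpha^\top r]$, up to an error of at most $\Lambda^C\delta^{1/4}$. Substituting in (13) proves the lemma. $\square$

### C.5 Each epoch uncovers a bounded part of $r$

Let $\widehat\Pi$ project on the span of $(0,\hat x)\in\mathbb R^D$. Let $\Pi$ be $\Pi_j$ or $\Pi_{j+1}$, or, when $j+1=T$, also $\widehat\Pi$. In each case, $\Pi$ has rank at most $k$ and $[\Pi]\prec\delta$.

By (15), for unit $x$,
$$
\|h\mapsto\Pi\,\partial_{h,x}r\|_F\le(\sqrt k+1)/\eta^2 .
$$
Together with (12), this shows that the complex conjugate of $\Pi(r-\tilde r)$ is an admissible $q$ in Lemma 11. Hence
$$
\mathbb E\|\Pi(r-\tilde r)\|^2\le\Lambda^C\delta^{1/4}.
$$
Choose $C_0$ so large that the right side is at most $\eta^2/4$. Since $\|r\|,\|\tilde r\|\le1/\eta$,
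$$
\big|\mathbb E\|\Pi r\|^2-\mathbb E\|\Pi\tilde r\|^2\big|\le1. \tag{16}
$$

It remains to bound $P\tilde r$. We start from
$$
(\widetilde W-\mathrm i\eta I-\mathrm i\mu E)\tilde r=u. \tag{17}
$$
Take the Hermitian product with $\tilde r$, and then imaginary parts:
$$
\eta\|\tilde r\|^2+\mu\|E\tilde r\|^2=\operatorname{Im}(u^\top\tilde r).
$$
By Lemma 11 with $q=u$, the right side has expectation at most $\mu_0+1$. Therefore $\mathbb E\|E\tilde r\|^2\le C$.

Applying $E$ to (17) gives
$$
EW(I-E)\tilde r=Eu+\mathrm i(\eta+\mu)E\tilde r .
$$
Write $(I-E)\tilde r=q+y$, where $q$ and $y$ lie in the complexifications of $\operatorname{range}\Pi_j$ and $\operatorname{row}G$. Apply Lemma 9 to the real and imaginary parts. Except with probability $Ce^{-cD}$,
$$
\|y\|\le8\|EW(q+y)\|\le8\big(1+3\|E\tilde r\|\big).
$$
Now $P\tilde r=E\tilde r+Py$. On the exceptional event, we use $\|\tilde r\|\le1/\eta$. We conclude that
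$$
\mathbb E\|P\tilde r\|^2\le C. \tag{18}
$$

For $\Pi=\Pi_{j+1}$, and for $\Pi=\widehat\Pi$ in the last epoch, (16) and (18) give
$$
\mathbb E\|\Pi r\|^2\le\mathbb E\|\tilde r\|^2+1
=\mathbb E\|\Pi_j\tilde r\|^2+\mathbb E\|P\tilde r\|^2+1
\le\mathbb E\|\Pi_jr\|^2+C .
$$
The projector $\Pi_0$ is uniformly random and independent of $W$, so $\mathbb E\|\Pi_0r\|^2\le k/(D\eta^2)\le1$. By induction, $\mathbb E\|\widehat\Pi r\|^2\le CT$.

Finally,
$$
\|\widehat\Pi r\|^2\ge\|\widehat\Pi\operatorname{Im}r\|^2=\cos^2(\hat x,x^\star)\,\|(\operatorname{Im}r)_{2:D}\|^2 .
$$
Proposition 1 then yields
$$
\mathbb E\cos^2(\hat x,x^\star)\le C\eta T+C\eta^2\le C_0\,\eta\,(1+N/d).\qquad\square
$$

## Appendix D. Proof of Theorem 5

Let $e_x,e_y,e_z$ be the differences between $x^t,y^t,z^t$ and $x^\star$. Conditionally on the past, $\mathbb Eg^t=He_y$. The Gaussian fourth-moment formula gives
$$
\mathbb E\|g^t\|^2\le\mathbb E\|g^t\|_{H^{-1}}^2\le\omega\big(\|e_y\|_H^2+\sigma^2\big).
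$$
Put $s=(1-\alpha)e_z+\alpha e_y$, so that $\alpha s=e_y-(1-\alpha)e_x$. Before rounding, the first term of $\Psi^{t+1}$ satisfies
$$
\mathbb E\|e_y-g^t/\omega\|^2\le\|e_y\|^2-\frac{\|e_y\|_H^2}{\omega}+\frac{\sigma^2}\omega .
$$
For the second term, use convexity, $\kappa^{-1}H^{-1}\preceq I$ and $\alpha^2\kappa\omega=1/\omega$:
$$
\frac1\kappa\mathbb E\|s-\alpha\kappa g^t\|_{H^{-1}}^2
\le\frac{1-\alpha}\kappa\|e_z\|_{H^{-1}}^2+\alpha\|e_y\|^2-2\alpha\langle s,e_y\rangle+\frac{\|e_y\|_H^2+\sigma^2}\omega .
$$
Moreover,
$$
-2\alpha\langle s,e_y\rangle\le(1-\alpha)\|e_x\|^2-(1+\alpha)\|e_y\|^2 .
$$
Rounding adds at most $d\alpha^2/2$ in expectation. Summing these inequalities,
$$
\mathbb E\Psi^{t+1}\le(1-\alpha)\Psi^t+\frac3{\omega\kappa}.
$$
Since $\Psi^0\le2$, the stated bound follows.

Take $N=\lceil7\omega\sqrt\kappa\rceil$ and $\kappa$ large. By Markov's inequality, $\|x^N-x^\star\|\le1/10$ with probability at least $0.7$. Also, with probability at least $0.99$, we have $\Psi^t\le500N$ for all $t\le N$. The algorithm may therefore stop if a coordinate leaves a range polynomial in $d\kappa$, and it uses $O(\log(d\kappa))$ bits per coordinate. $\square$
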